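# Model-Free Optimization on Every Compact Manifold: Universal Synergistic Warps and the Exact Number of Switching Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid algorithms can minimize a cost robustly and globally on a compact manifold by switching among warped copies of it. Existing results assume that suitable warps have been found for the cost at hand. We remove this assumption and determine the price of not knowing the cost. On every compact manifold $M$, a single rule that uses only local information produces a synergistic family of warps for every Morse cost without spurious local minima. Two modes suffice for a known cost. For an unknown cost, the least number of modes is exactly $\kappa(M)+1$, where $\kappa(M)\ge\dim M$ is an invariant of the tangent bundle. In the metastable range, and for all spheres and real projective spaces that are not parallelizable, $\kappa(M)$ is the least dimension of a Euclidean space in which $M$ immerses. The same count governs switched descent methods, and robustly perturbed gradient flows, under arbitrary switching logic. We give a coordinate-free zeroth-order implementation with robust global practical stability for strict-saddle costs. We also show that local warps driven only by the value of the cost, as in earlier designs, need exponentially many modes.

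## I. Introduction

We consider the problem

$$\text{minimize }\ \phi(z)\quad\text{over}\quad z\in M, \tag{1}$$

where $M$ is a compact $n$-dimensional Riemannian manifold and the algorithm learns about $\phi$ only by evaluating it near its current state. Attitude estimation, pointing problems and eigenvector computation all have this form.

No continuous vector field on such a manifold has a globally asymptotically stable equilibrium [2]. Synergistic hybrid feedback avoids this obstruction by switching, with hysteresis, among several potentials. These are often obtained by warping a single function [3]. When the target is known, very little switching is needed: Montgomery and Sanfelice [4] used a Morse function to show that two modes suffice on every compact manifold.

Ochoa and Poveda [1], extending work on the circle [5], brought this approach to problem (1). They compose $\phi$ with finitely many diffeomorphisms, estimate gradients by geodesic dithering, and switch to the lowest warped cost. Their stability theorem is conditional. It requires a synergistic family adapted to the cost, and a known threshold separating the minimum from the other critical values. They construct families for particular costs on $\mathbb S^1$ and $\mathbb S^2$, and single out the question of which manifolds and costs admit a model-free construction. The difficulty has persisted. The recent paper [6] notes that hybrid extremum seeking usually needs further knowledge of the cost, and obtains probabilistic guarantees from Brownian dithers instead. Saddle-escape methods in discrete time also commonly rely on randomness [7].

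This paper answers the question for Morse costs and local measurements. The warps can be built without knowledge of the cost on every $M$, provided there are no spurious local minima, a condition that local measurements make necessary. The least number of modes is $\kappa(M)+1$. It is $4$ on $\mathbb S^2$ and on $SO(3)$, $16$ on $\mathbb{RP}^8$, and $2n-\alpha(n)+1$ on the worst $n$-manifold, where $\alpha(n)$ counts the ones in the binary expansion of $n$.

The mechanism is the following. To leave a saddle, an algorithm must move along a line of negative curvature, and measurements determine that line but no orientation of it. A collection of modes that handles every line at every point therefore defines an odd map from the unit tangent bundle to a sphere. Such maps are the classical obstruction to immersing $M$ in Euclidean space.

Several ideas come from earlier work. The switching logic and geodesic dithers follow [1], [3]. Our local displacement near each saddle is a cost-dependent version of the "breeze" of [4]. Directions of negative curvature are classical [8], spectral functions of the Hessian appear in [9], and spanning frames are used in [6]. Counting the branches of an algorithm by topological means goes back to Smale [10]. The closest precedent for our formula is the theorem of Farber, Tabachnikov and Yuzvinsky [11] relating motion planning on $\mathbb{RP}^n$ to immersions of $\mathbb{RP}^n$. We know of no earlier result relating immersions to optimization dynamics.

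Section II collects preliminaries. Section III states the results and gives applications, Section IV contains the proofs, and Section V concludes.

## II. Preliminaries

### A. Notation

We write $B(x,r)$ for a closed geodesic ball and $P_W$ for orthogonal projection onto a subspace $W$. Hessians are regarded as self-adjoint operators. The space $C^\infty(M)$ has its usual topology. The set of global minimizers of $\phi$ is $\mathcal A$, and every critical point outside $\mathcal A$ is called a *saddle*. Modes are indexed by $\mathcal Q=\{0,\dots,N-1\}$.

### B. Riemannian Manifolds and Immersions

**Standing Assumption 2.1.** The manifold $M$ is compact, connected and without boundary, and $n\ge1$. A sensing radius $r>0$ is fixed, with $2r$ smaller than the injectivity radius.

Let $\mathcal G$ be the compact space of pairs $(x,W)$, where $W$ is a nonzero subspace of $T_xM$. It is the disjoint union of the Grassmann bundles of $TM$.

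**Definition 2.1.** An *escape frame* of size $k$ consists of continuous maps $s_1,\dots,s_k:\mathcal G\to TM$ with $s_i(x,W)\in W$ and with no common zero. The least size of an escape frame is $\kappa(M)$. The least number of smooth vector fields that span every tangent space is $\iota(M)$.

By approximation and scaling, we take escape frames to be smooth with $\sum_i|s_i|^2=1$. We set $s_0=0$.

A *skew map* is a continuous map $f$ from the unit tangent bundle to a sphere such that $f(x,-v)=-f(x,v)$. We use the following results.

- **(F1)** If $M$ is parallelizable, then $\iota(M)=n$. Otherwise $\iota(M)$ is the least $k$ for which $M$ immerses in $\mathbb R^k$ [12].
- **(F2)** If $2k\ge3n+1$ and there is a skew map into $\mathbb S^{k-1}$, then $M$ immerses in $\mathbb R^k$ [13].
- **(F3)** If $n\ge2$, then $M$ immerses in $\mathbb R^{2n-\alpha(n)}$ [14].
- **(F4)** If a map $\mathbb S^n\times\mathbb S^n\to\mathbb S^n$ has odd degree in each variable, then $n\in\{1,3,7\}$ [15]; see also [11, proof of Lemma 9].
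- **(F5)** If $k>n$ and some map $\mathbb S^n\times\mathbb S^n\to\mathbb S^k$ is odd in each variable, then $\mathbb{RP}^n$ immerses in $\mathbb R^k$ [16], [11, Thm. 20].

### C. Hybrid Dynamical Systems and Stability Notions

We use the solution concept of [17]. Solutions are indexed by flow time $t$ and jump count $j$, and are *complete* if $t+j$ is unbounded. A function $\beta(v,\tau)$ is of class $\mathcal{KL}$ if it is nondecreasing in $v$, nonincreasing in $\tau$, and tends to zero as $v\to0$ or as $\tau\to\infty$.

A compact set is *uniformly globally asymptotically stable* (UGAS) if the distance to it along every solution is at most $\beta(\text{initial distance},t+j)$. It is *globally practically asymptotically stable* (GP-AS) if this holds up to an additive constant that can be made arbitrarily small by tuning.

## III. Main Results

We work with two classes of costs.

- $\mathcal M$ is the set of Morse functions with exactly one local minimizer. It is open in the $C^2$ topology.
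- $\mathcal S(\lambda,L)$ is the set of smooth costs whose covariant derivatives of orders $1,2,3$ are bounded by $L$, and whose Hessian has an eigenvalue $\le-\lambda<0$ at every saddle. Critical points, including minimizers, need not be isolated.

### A. Description of the Algorithms

A model-free design is a rule that builds the modes from measurements.

**Definition 3.1.** A *law* with $N$ modes on a class $\mathcal K\subset C^\infty(M)$ is a family of continuous maps $(\phi,z)\mapsto T_q[\phi](z)$, $q\in\mathcal Q$, such that $T_q[\phi](z)=T_q[\psi](z)$ whenever $\phi=\psi$ on $B(z,r)$.

It is a *warping law*, written $S_q$, if each $S_q[\phi]$ is a diffeomorphism of $M$ that moves no point farther than $r$. It is a *feedback law*, written $F_q$, if each $F_q[\phi]$ is a smooth vector field.

A law may use all the values and derivatives of $\phi$ on $B(z,r)$, and it may be tailored to $\mathcal K$. Continuity means that every discrete decision is counted as a change of mode.

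For a warping law, put

$$\phi_q=\phi\circ S_q[\phi],\qquad \Delta_q=\phi_q-\min_{p\in\mathcal Q}\phi_p,\qquad \mu(\phi)=\inf_{q\in\mathcal Q,\ z\in\operatorname{Crit}\phi_q\setminus\mathcal A}\Delta_q(z).$$

**Definition 3.2.** A warping law is *synergistic* on $\mathcal K$ if, for every $\phi\in\mathcal K$, each $S_q[\phi]$ is the identity near $\mathcal A$ and $\mu(\phi)>0$.

These are conditions (A1)–(A3) of [1], except that no threshold needs to be known. The associated first-order system is

$$\mathcal H_1:\qquad \dot z=-\operatorname{grad}\phi_q(z)\ \text{ if }\Delta_q(z)\le\delta,\qquad q^+\in\arg\min_p\phi_p(z)\ \text{ if }\Delta_q(z)\ge\delta .$$

If $0<\delta<\mu(\phi)$, then $\mathcal A\times\mathcal Q$ is UGAS; see [1] or Section IV-D. Conversely, a critical point of $\phi_q$ at which $\Delta_q=0$ is an equilibrium for every $\delta>0$. For Morse costs, a positive gap is therefore necessary for global convergence.

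**Remark 3.1.** Spurious minima must be excluded. If $x\notin\mathcal A$ minimizes $\phi$ on $B(x,2r)$, then $z=S_0[\phi]^{-1}(x)$ is a critical point of $\phi_0$ with $\Delta_0(z)=0$.

### B. Existence and the Exact Number of Modes

**Theorem 3.1.** For every $M$ and $r$:

(a) There is a synergistic warping law on all of $\mathcal M$ with $\kappa(M)+1$ modes.

(b) There is a compact class $\mathcal K\subset\mathcal M$ on which every synergistic warping law has at least $\kappa(M)+1$ modes.

(c) For each single $\phi\in\mathcal M$, two modes suffice on $\{\phi\}$.

The next result evaluates this number. The dual Stiefel–Whitney classes of $M$ are denoted by $\bar w_i$.

**Theorem 3.2.** One has

$$n\le\kappa(M)\le\iota(M)\le\max\big\{\kappa(M),\lceil(3n+1)/2\rceil\big\}.$$

Moreover, $\kappa(M)=\iota(M)$ in each of the following cases:

(i) $\iota(M)>\lceil(3n+1)/2\rceil$;

(ii) $\bar w_{\iota(M)-n}\ne0$, which includes every parallelizable manifold;

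(iii) $n\le3$, or $M=\mathbb S^n$, or $M=\mathbb{RP}^n$.

The largest value of $\kappa(M)$ among $n$-manifolds is $2n-\alpha(n)$.

### C. Stability, Convergence, and Robustness of a Zeroth-Order Design

We now give an explicit law that uses finitely many evaluations. Let $m=\iota(M)$, and choose vector fields with

$$\sum_{i=1}^m\langle v,E_i\rangle E_i=v\qquad\text{for all }v\in TM. \tag{2}$$

Any spanning family $Z_i$ yields such fields, by $E_i=(\sum_lZ_l\otimes Z_l)^{-1/2}Z_i$. For $h>0$, define the Hessian estimate

$$H_\phi(z)=\sum_{i,l}\frac{\phi(\exp_z h(E_i+E_l))-\phi(\exp_z hE_i)-\phi(\exp_z hE_l)+\phi(z)}{h^2}\,E_i\otimes E_l .$$

It uses $(m+1)(m+2)/2$ evaluations. Fix a smooth $\Theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-3\lambda/4]$ and $0$ on $[-\lambda/2,\infty)$. The warps are

$$S_q[\phi](z)=\exp_z(\varepsilon Y_q(z)),\qquad Y_0=0,\qquad Y_q=\Theta(H_\phi)E_q\quad(1\le q\le m). \tag{3}$$

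For Morse costs, we may instead use an escape frame of size $\kappa(M)$ and set

$$Y_q(z)=\det\big(\Theta(H_\phi)+\Theta(-H_\phi)\big)\,s_q\big(z,W^-(H_\phi)\big). \tag{4}$$

Here $W^-$ is the sum of the eigenspaces with negative eigenvalue, and $s_q(z,\{0\})=0$.

**Theorem 3.3.** Fix $\lambda$ and $L$. For all small $h$, and then all small $\varepsilon$, formula (3) defines a synergistic warping law on $\mathcal S(\lambda,L)$ with $k+1$ modes, where $k=\iota(M)$, and

$$\mu(\phi)\ge\frac{\lambda\varepsilon^2}{64k}. \tag{5}$$

On any compact $\mathcal K\subset\mathcal M$ the same holds for (4) with $k=\kappa(M)$, provided $\lambda$ bounds from below the absolute values of all Hessian eigenvalues at critical points.

The optimal number of modes is thus attained with $O(n^2)$ evaluations per point.

To remove the gradient from $\mathcal H_1$, introduce a phase $\theta\in\mathbb S^1$, an amplitude $a>0$, and

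$$e(z,\theta)=\sum_{i=1}^m\cos(i\theta)E_i(z),\qquad f_q(z,\theta)=-\frac2a\,\phi_q\big(\exp_z(a\,e(z,\theta))\big)\,e(z,\theta).$$

The zeroth-order system, with disturbance level $d\ge0$, is

$$\mathcal H_0:\qquad\begin{cases}\dot z=f_q(z,\theta)+\xi,\quad |\xi|\le d,\quad\dot\theta=\omega&\text{if }\Delta_q(z)\le\delta+d,\\ q^+\in\{p:\Delta_p(z)\le d\}&\text{if }\Delta_q(z)\ge\delta-d.\end{cases}$$

For fixed $h,\varepsilon,a$, the quantities $f_q$ and $\Delta_q$ are Lipschitz in the measured values. Hence $d$ also covers small adversarial measurement errors.

**Theorem 3.4.** Let $\mathcal K$ be a compact class on which a law from Theorem 3.3 is defined. Put $\delta=\lambda\varepsilon^2/(128k)$ and $V=\phi_q(z)-\min\phi$. There is $\beta\in\mathcal{KL}$ with the following property. For every $\nu>0$, all small $a$, and then all large $\omega$ and small $d$, every maximal solution of $\mathcal H_0$, for every $\phi\in\mathcal K$, is complete, has a positive dwell time between jumps, and satisfies

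$$V(t,j)\le\beta(V(0,0),t+j)+\nu. \tag{6}$$

In particular, $\mathcal A\times\mathcal Q\times\mathbb S^1$ is GP-AS for each $\phi\in\mathcal K$, and the tuning depends only on $\mathcal K$ and $\nu$.

### D. Arbitrary Switching Logic and Adversarial Disturbances

One might hope to save modes by abandoning warps and using a more elaborate supervisor. The next theorem rules this out in two settings, even for a supervisor that has unlimited memory and knows $\phi$.

Call a feedback law a *descent law* on $\mathcal K$ if, for every $\phi\in\mathcal K$ and every initial state, the inclusion $\dot z\in\operatorname{conv}\{F_q[\phi](z):q\in\mathcal Q\}$ has a solution along which $\phi$ is nonincreasing and tends to $\min\phi$. This allows every switching signal and every sliding motion. We also consider perturbed gradient flows

$$\dot z=-\operatorname{grad}\phi(z)+\varepsilon F_q[\phi](z)+\xi, \tag{7}$$

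for which no monotonicity is required.

**Theorem 3.5.** (a) The least number of modes of a descent law on $\mathcal M$ is $\kappa(M)+1$.

(b) For every feedback law on $\mathcal M$ with $N\le\kappa(M)$, there are $\phi\in\mathcal M$ and a saddle $x$ with the following property. For all small $\varepsilon$, some initial state and some disturbance $\xi=\xi(z,q)$ of size $O(\varepsilon^2)$ keep the solution of (7) within $O(\varepsilon)$ of $x$ forever, under every switching signal.

(c) There is a feedback law on $\mathcal M$ with $N=\kappa(M)+1$ such that each $\phi\in\mathcal M$ has a constant $c_0>0$ with the following property. For all small $\varepsilon$, hysteresis switching brings every solution of (7) with $|\xi|\le c_0\varepsilon$ to within $O(\varepsilon)$ of the minimizer, and keeps it there.

The warps of [1], [3], [5] have the form $S_q[\phi](z)=\Sigma_q(z,\phi(z))$. We call such laws *value-driven*. For $K\ge1$ and $(x,W)\in\mathcal G$, define the model saddle

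$$Q^K_{x,W}(\exp_xv)=\tfrac12\big(K|P_{W^\perp}v|^2-|P_Wv|^2\big).$$

Call a class *$K$-rich* if, for every $(x,W)\in\mathcal G$ and every constant $|\sigma|\le Kr^2$, it contains a cost equal to $\sigma+Q^K_{x,W}$ on $B(x,2r)$.

**Theorem 3.6.** Let $n\ge2$. Every value-driven synergistic warping law on a $K$-rich class has

$$N\ge1+(1+K)^{(n-1)/2}.$$

For each $K$ there is a compact $K$-rich class in $\mathcal M$, and it can be chosen with one threshold separating the minimum of every member from its other critical values.

Thus value-driven laws need exponentially many modes even when $K=1$ and a threshold is known. No value-driven law is synergistic on all of $\mathcal M$.

### E. Applications: Synthesis of Algorithms

On a compact Lie group with a left-invariant metric, take the $E_i$ in (3) to be a left-invariant orthonormal frame. On $\mathbb S^n$, take the tangential projections of the $n+1$ coordinate fields. These designs are optimal on every group, and on every sphere with $n\notin\{1,3,7\}$. Theorems 3.1 and 3.2 give the following counts on $\mathcal M$.

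| Manifold | Known cost | Unknown cost |
|---|---|---|
| Parallelizable, such as $\mathbb T^n$ or $SO(3)$ | $2$ | $n+1$ |
| $\mathbb S^n$ with $n\notin\{1,3,7\}$ | $2$ | $n+2$ |
| Any surface other than the torus | $2$ | $4$ |
| $\mathbb{RP}^n$ with $n$ a power of two | $2$ | $2n$ |
| Worst $n$-manifold | $2$ | $2n-\alpha(n)+1$ |

The lower bound does not depend on exotic costs. It already appears in eigenvector computation.

**Corollary 3.7.** On the round $\mathbb{RP}^n$, $n\ge2$, consider the Rayleigh quotients

$$\phi([z])=-2\langle z,y\rangle^2-\langle z,x\rangle^2,\qquad |z|=1,$$

where $x,y\in\mathbb R^{n+1}$ are orthonormal. The least number of modes of a synergistic warping law on this class is $\iota(\mathbb{RP}^n)+1$. This remains true if the law may depend continuously on all of $\phi$, and not just on its restriction to $B(z,r)$.

Finding this number for all $n$ is therefore equivalent to the classical immersion problem for real projective spaces.

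## IV. Analysis and Proofs of Main Results

### A. Proof of Theorem 3.1

We first show that model saddles occur in admissible costs.

**Lemma 4.1.** For every $K\ge1$ there is a compact $K$-rich class $\mathcal K_K\subset\mathcal M$ with a common threshold.

**Proof.** Fix $2r<R_1<R_2$ below the injectivity radius, and fix $(x,W)$ with $\dim W=j$.

There is a Morse function $f$ with exactly one local minimizer [18, §8]. We may assume that it has a critical point $c$ of index $j$. For $j=n$, take a maximizer. For $1\le j<n$, insert a pair of critical points of indices $j$ and $j+1$ near a regular point [18, Lemma 8.2].

Let $D\subset\mathbb R^n$ be the closed ball of radius $R_2$, and put

$$Q_0(u)=\tfrac12\Big(K\sum_{i>j}u_i^2-\sum_{i\le j}u_i^2\Big).$$

Subtract $f(c)$ from $f$ and multiply by a large constant. The Morse lemma then gives an embedding $e_1:D\to M$ with $f\circ e_1=Q_0$. Normal coordinates at $x$ give an embedding $e_2:D\to M$ onto $B(x,R_2)$ with $Q^K_{x,W}\circ e_2=Q_0$.

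By the disc theorem [19], two embeddings of $D$ in a connected $n$-manifold differ by a diffeomorphism of the manifold, after composing one of them with a reflection if necessary. Coordinate reflections preserve $Q_0$. We may thus choose a diffeomorphism $\Phi$ with $\Phi\circ e_2=e_1$. The function $\psi=f\circ\Phi$ lies in $\mathcal M$ and equals $Q^K_{x,W}$ on $B(x,R_2)$.

Let $\chi_0$ be a cutoff equal to $1$ on $B(x,R_1)$ and supported in the interior of $B(x,R_2)$. For $(x',W')$ in a small compact neighborhood of $(x,W)$, the function

$$\psi+\chi_0\,\big(Q^K_{x',W'}-Q^K_{x,W}\big)$$

lies in $\mathcal M$, by openness. It depends continuously on $(x',W')$ and equals $Q^K_{x',W'}$ on $B(x',2r)$. Finitely many such neighborhoods cover $\mathcal G$. Take the union of these families and add all constants $|\sigma|\le Kr^2$. The result is a compact $K$-rich class.

For each of the finitely many $\psi$, a small sublevel set around its minimizer misses $B(x,R_2)$ and contains no other critical point. On that set, replace $\psi$ by $\zeta\circ\psi$, where $\zeta'>0$ and $\zeta$ is the identity near the top level. This lowers the minimum by any desired amount and changes no other critical value. A common threshold follows. ∎

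Write $Q_{x,W}=Q^1_{x,W}$, and put

$$\mathcal E=\{(x,W,\phi)\in\mathcal G\times\mathcal K_1:\ \phi=Q_{x,W}\text{ on }B(x,2r)\}.$$

This space is compact and projects onto $\mathcal G$, so the projection is a quotient map. We will use the following consequence:

(∗) A continuous map on $\mathcal E$ that does not depend on $\phi$ defines a continuous map on $\mathcal G$.

**Proof of (b).** Take a synergistic warping law on $\mathcal K_1$. For $(x,W,\phi)\in\mathcal E$, define

$$z=S_0[\phi]^{-1}(x),\qquad v_p=\exp_x^{-1}\big(S_p[\phi](z)\big)\quad(1\le p\le N-1).$$

We have $\operatorname{dist}(z,x)\le r$, so $v_p$ is well defined and $|v_p|\le2r$. These objects are continuous on $\mathcal E$, because $(\phi,z)\mapsto(\phi,S_0[\phi](z))$ is a continuous bijection of the compact Hausdorff space $\mathcal K_1\times M$.

Suppose that also $(x,W,\psi)\in\mathcal E$. Then $\psi=\phi$ on $B(z,r)\subset B(x,2r)$, so $S_p[\psi](z)=S_p[\phi](z)$ for all $p\in\mathcal Q$. Hence $\psi$ gives the same $z$ and the same $v_p$. By (∗), the maps $s_p=P_Wv_p$ are continuous on $\mathcal G$.

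The point $z$ is critical for $\phi_0$. It is not in $\mathcal A$, since $S_0$ fixes $\mathcal A$ and $x\notin\mathcal A$. By synergy, some $p\ge1$ satisfies

$$Q_{x,W}(\exp_xv_p)=\phi_p(z)<\phi_0(z)=0 .$$

This forces $P_Wv_p\ne0$. Thus $s_1,\dots,s_{N-1}$ is an escape frame, and $N-1\ge\kappa(M)$.

**Proof of (a).** Fix an escape frame of size $\kappa(M)$, and let $\phi\in\mathcal M$. At a critical point $c$, define:

- $\lambda_c$, the least absolute value of an eigenvalue of the Hessian;
- $L_c$, the maximum of $\|D^3(\phi\circ\exp_c)(v)\|$ over $|v|\le r/2$;
- $\rho_c=\min\{r/6,\ \lambda_c/(3+3L_c)\}$.

For $0<|v|\le3\rho_c$, Taylor's formula gives

$$|D(\phi\circ\exp_c)(v)|\ge\lambda_c|v|-\tfrac12L_c|v|^2>0 .$$

So $B(c,3\rho_c)$ contains no other critical point, and the balls $B(c,\rho_c)$ are pairwise disjoint.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$, has support in $[0,1)$, and satisfies $|\chi'|\le3$. At each saddle $c$, let $W_c$ be the negative eigenspace of the Hessian. In normal coordinates on $B(c,\rho_c)$, and for $0\le\varepsilon\le1$, set

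$$X_q(v)=\frac{\rho_c}{4}\,\chi\Big(\frac{|v|}{\rho_c}\Big)s_q(c,W_c),\qquad S^\varepsilon_q(v)=v+\varepsilon X_q(v). \tag{8}$$

Elsewhere put $X_q=0$ and $S_q^\varepsilon=\mathrm{id}$. Since $\|DX_q\|\le3/4$, each $S_q^\varepsilon$ is a diffeomorphism. It preserves these balls, moves points by less than $r$, and is the identity near the minimizer.

The values of $X_q$ and $S_q^\varepsilon$ near $z$ are determined by $\phi$ on $B(z,r)$, because $\rho_c\le r/6$ and the data at $c$ involve only $B(c,r/2)$. Nondegenerate critical points, together with $W_c$ and $\rho_c$, vary continuously with $\phi$. Hence (8) is a warping law.

Every critical point of $\phi_q$ outside $\mathcal A$ is the preimage of a saddle $c$. In the coordinates above it is $z=-\varepsilon\rho_cs_q/4$, and

$$S_p^\varepsilon(z)=v:=\varepsilon\rho_c(s_p-s_q)/4\in W_c,\qquad |v|\le\rho_c/2 .$$

The vectors $s_p$ are not all equal, since $s_0=0$. So $v\ne0$ for some $p$ when $\varepsilon>0$, and

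$$\phi_p(z)-\phi_q(z)\le-\tfrac12\lambda_c|v|^2+\tfrac16L_c|v|^3\le-\tfrac14\lambda_c|v|^2 .$$

There are finitely many saddles. Therefore

$$\mu(\phi)\ge c_1\varepsilon^2\qquad\text{for some }c_1=c_1(\phi)>0. \tag{9}$$

Taking $\varepsilon=1$ proves (a).

**Proof of (c).** Use (8) with $s_0=0$ and with $s_1$ any unit vector of $W_c$, chosen separately at each saddle. ∎

### B. Proof of Theorem 3.2 and Corollary 3.7

If $E_1,\dots,E_m$ span $TM$, then $s_i=P_WE_i$ is an escape frame. Hence $\kappa\le\iota$.

Let $\kappa_1$ be the least $k$ for which there is a skew map into $\mathbb S^{k-1}$. Suppose that $s_1,\dots,s_k$ are defined on tangent lines only, and have no common zero. Normalizing the vector $(\langle s_i(x,\mathbb Rv),v\rangle)_{i\le k}$ gives a skew map. Hence $\kappa_1\le\kappa$. By (F1) and (F2),

$$\iota\le\max\{\kappa_1,\lceil(3n+1)/2\rceil\}.$$

This proves the last inequality of the theorem and case (i).

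*Characteristic classes* (see [20]). Let $\pi$ be the projection from the bundle of tangent lines to $M$. Let $\ell$ be the tautological line bundle, and put $u=w_1(\ell)$. A skew map into $\mathbb S^{k-1}$ gives a nowhere zero section of $\ell^{\oplus k}$, so $u^k=0$. From $\ell\oplus\ell^\perp=\pi^*TM$ we obtain

$$(1+u)^{-1}=\pi^*\bar w\cdot w(\ell^\perp).$$

Integration over the fiber sends $w_{n-1}(\ell^\perp)$ to $1$ and the other classes of $\ell^\perp$ to $0$. It therefore sends $u^{n-1+i}$ to $\bar w_i$. Consequently,

$$\bar w_i\ne0\quad\Longrightarrow\quad\kappa_1\ge n+i. \tag{10}$$

This proves $\kappa\ge n$ and case (ii).

Let $M$ be the product of the spaces $\mathbb{RP}^{2^s}$ over the powers $2^s$ in the binary expansion of $n$. Each factor has $\bar w_{2^s-1}\ne0$, so $\bar w_{n-\alpha(n)}(M)\ne0$. Together with (10) and (F3), this gives the maximum $2n-\alpha(n)$.

*Low dimensions.* The circle, the torus and all orientable $3$-manifolds are parallelizable. All other manifolds with $n\le3$ have $\iota=n+1$, by (F1) and (F3). If $M$ is nonorientable, then $\bar w_1\ne0$ and (10) applies.

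Suppose that an oriented surface has a skew map into $\mathbb S^1$. This map has odd degree on each fiber. The unit tangent bundle thus carries a real cohomology class of degree one with nonzero fiber integral. By the Gysin sequence the Euler class vanishes, so the surface is a torus.

*Spheres and projective spaces.* Given a skew map $f$ for $\mathbb S^n$ with values in $\mathbb S^{k-1}$, define $\Psi:\mathbb S^n\times\mathbb S^n\to\mathbb S^k$ by

$$\Psi(x,\ x\cos t+v\sin t)=(\cos t,\ f(x,v)\sin t),\qquad v\perp x,\quad |v|=1,\quad 0\le t\le\pi .$$

This map is continuous, odd in its second variable, and constant on the diagonal. If $k=n$, its second degree is odd and its two degrees sum to zero. By (F4), $n\in\{1,3,7\}$. In these dimensions $\mathbb S^n$ and $\mathbb{RP}^n$ are parallelizable. In all other dimensions, $\kappa_1(\mathbb S^n)=n+1=\iota(\mathbb S^n)$.

A skew map for $\mathbb{RP}^n$ lifts to one for $\mathbb S^n$ with $f(-x,-v)=f(x,v)$. Then $\Psi$ is odd in each variable. The case $k=n$ was just treated, and for $k>n$ fact (F5) gives $\iota\le k$. Hence

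$$\kappa_1(\mathbb{RP}^n)=\iota(\mathbb{RP}^n). \tag{11}$$

This completes case (iii). ∎

**Proof of Corollary 3.7.** The class lies in $\mathcal S(2,L)$ for some $L$, so Theorem 3.3 gives the upper bound.

The class is parametrized by the tangent lines $W$ of $\mathbb{RP}^n$: the base point is the saddle $[x]$, and $W$ points toward $y$. Define $v_p$ as in the proof of Theorem 3.1(b). It is continuous in $([x],W)$ without any locality assumption.

If $P_Wv_p=0$, then $\exp_{[x]}v_p$ is orthogonal to $y$, so its cost is at least $-1=\phi([x])$. Synergy therefore implies that the $N-1$ maps $P_Wv_p$ have no common zero. Now apply (11). ∎

### C. Proof of Theorem 3.3

By (2), we have $|E_i|\le1$ and

$$\operatorname{Hess}\phi=\sum_{i,l}\langle\operatorname{Hess}\phi\,E_i,E_l\rangle\,E_i\otimes E_l .$$

Apply Taylor's formula to $\phi\circ\exp_z$. It gives $\|H_\phi-\operatorname{Hess}\phi\|\le CLh$, with $C$ depending only on the geometry. Fix $h\le r/2$ so small that this error is at most $\lambda/4$.

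The map $H\mapsto\Theta(H)$ is smooth on self-adjoint operators. To see this on a bounded set, cut $\Theta$ off to compact support and use Fourier inversion. Formula (4) is also smooth in $H_\phi$: the determinant vanishes near singular operators, and $W^-$ is smooth elsewhere. In both designs the following properties hold.

1. The fields $Y_q$ satisfy $|Y_q|\le1$ and are bounded in $C^1$, uniformly over the class. They depend continuously on $\phi$, and only through its values on $B(z,r)$.
2. Each $Y_q(z)$ lies in the spectral subspace of $H_\phi(z)$ for $(-\infty,-\lambda/2]$.
3. At every saddle, $\sum_q|Y_q|^2\ge1$.

To check property 3 for (3), note that $H_\phi$ has an eigenvalue $\le-3\lambda/4$ at a saddle, and that the sum equals $\operatorname{tr}\Theta(H_\phi)^2$. For (4), the determinant equals $1$ at a saddle.

By property 1, $S_q\to\mathrm{id}$ in $C^1$ as $\varepsilon\to0$, uniformly over the class. Diffeomorphisms form a $C^1$-open set, so we obtain a warping law for small $\varepsilon$. On $\mathcal A$ we have $H_\phi\ge-\lambda/4$. By property 2, each $S_q$ is the identity near $\mathcal A$.

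Let $z\notin\mathcal A$ be critical for $\phi_q$, so that $c=S_q(z)$ is a saddle. By property 3 and $Y_0=0$, the set $\{Y_p(c)\}_p$ has diameter at least $k^{-1/2}$. Choose $p$ such that $v=Y_p(c)-Y_q(c)$ satisfies $|v|\ge1/(2\sqrt k)$. By property 2,

$$\langle\operatorname{Hess}\phi(c)\,v,v\rangle\le-\frac\lambda4|v|^2\le-\frac{\lambda}{16k}.$$

In normal coordinates at $c$, we have $|z|\le\varepsilon$ and $S_i(z)=z+\varepsilon Y_i(c)+O(\varepsilon^2)$ for every $i$. The error is uniform, by property 1. Since $S_q(z)=0$, it follows that $S_p(z)=\varepsilon v+O(\varepsilon^2)$. As $d\phi(c)=0$,

$$\phi_p(z)-\phi_q(z)\le-\frac{\lambda\varepsilon^2}{32k}+O(\varepsilon^3).$$

This gives (5) for small $\varepsilon$. ∎

### D. Proof of Theorem 3.4

Take $d\le\min\{1,\delta/4\}$. The state space is compact and is covered by the flow and jump sets. Flow is possible from every point outside the jump set. Hence maximal solutions are complete. Between consecutive jumps, the Lipschitz function $\Delta_q$ must rise from at most $\delta/4$ to at least $3\delta/4$. Velocities are bounded, so there is a positive dwell time.

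For $s>0$, let $\Gamma(s)$ be the smaller of $1$ and

$$\inf\big\{|\operatorname{grad}\phi_q(z)|^2:\ \phi\in\mathcal K,\ q\in\mathcal Q,\ \Delta_q(z)\le3\delta/2,\ \phi_q(z)-\min\phi\ge s\big\}.$$

The constraint set is compact, and it contains no critical point because $\mu\ge2\delta$. So $\Gamma$ is positive and nondecreasing.

Let $\bar f_q$ be the mean of $f_q$ over $\theta$. The mean of $e$ is zero. By (2), the mean of $2\langle v,e\rangle e$ is $v$. Taylor's formula then gives $\bar f_q=-\operatorname{grad}\phi_q+O(a)$. Define

$$\widetilde V=V-\frac1\omega\int_0^\theta\big\langle\operatorname{grad}\phi_q(z),\,f_q(z,\vartheta)-\bar f_q(z)\big\rangle\,d\vartheta .$$

The integral is periodic in $\theta$. Differentiating along flows, we obtain

$$|\widetilde V-V|\le C_a/\omega,\qquad \dot{\widetilde V}\le-|\operatorname{grad}\phi_q|^2+C(a+d)+C_a/\omega .$$

The constants are uniform on $\mathcal K$, and only $C_a$ depends on $a$.

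Given $\nu$, choose $a$, and then $\omega$ and $d$, so that

$$C(a+d)+C_a/\omega\le\Gamma(\nu)/2,\qquad C_a/\omega\le\min\{\nu,\delta/8\}.$$

Each jump lowers $V$ by at least $\delta-2d$, and so lowers $\widetilde V$ by at least $\delta/4$. If $s\ge\nu$ and $\widetilde V>2s$, then $V>s$, and $\dot{\widetilde V}\le-\Gamma(s)/2$ during flows.

Let $\bar V$ bound $V$ over the class. For every $s\ge\nu$, the set $\{\widetilde V\le2s\}$ is therefore forward invariant, and the solution lies in it once

$$t+j\ge T(s):=\frac{\bar V+\delta}{\min\{\Gamma(s)/2,\ \delta/4\}} .$$

It follows that $V\le V(0,0)+3\nu$ at all times. It also follows that $V\le3\max\{s,\nu\}$ whenever $s>0$ and $t+j\ge T(s)$. Put

$$\beta(v,\tau)=\min\big\{v,\ \inf\{3s:T(s)\le\tau\}\big\}.$$

This function is of class $\mathcal{KL}$ and does not depend on $\nu$. We obtain (6) with $3\nu$ in place of $\nu$, which suffices.

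For fixed $\phi$, the continuous function $V$ vanishes exactly when $z\in\mathcal A$. By compactness it lies between two class-$\mathcal K_\infty$ functions of $\operatorname{dist}(z,\mathcal A)$. This gives GP-AS. ∎

For $\mathcal H_1$ and any $\delta<\mu(\phi)$, the same argument applies with $\widetilde V=V$, the flow set $\{\Delta_q\le\delta\}$, and every $\nu>0$. It yields UGAS.

### E. Proof of Theorem 3.5

**Lemma 4.2.** For every feedback law on $\mathcal K_1$ with $N\le\kappa(M)$, there are $(x,W,\phi)\in\mathcal E$ and $b\in W$ such that $P_WF_q[\phi](x)=b$ for all $q$.

**Proof.** By locality and (∗), the $N-1$ maps $P_W(F_q[\phi](x)-F_0[\phi](x))$ are continuous on $\mathcal G$. They are too few to form an escape frame, so they have a common zero. ∎

At this saddle, use normal coordinates $v=(u,w)\in W\oplus W^\perp$. Then $\phi=(|w|^2-|u|^2)/2$ near $x$.

**Proof of (a).** Suppose that $N\le\kappa(M)$. Near $x$, every velocity in the convex hull satisfies $|\dot u-b|\le C(|u|+|w|)$.

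If $b\ne0$, start at $(-\tau b,0)$ with $\tau>0$ small. Every admissible velocity there gives $\dot\phi=\tau|b|^2+O(\tau^2)>0$. By continuity, the cost increases initially along every solution.

If $b=0$, start at $x$. Along a solution with nonincreasing cost we have $|w|\le|u|$, and so $|\dot u|\le2C|u|$. Gronwall's inequality gives $u\equiv0$, and hence $w\equiv0$. The solution never leaves $x$. In neither case is the law a descent law.

For the converse, take the $\kappa(M)+1$ fields $X_q$ of (8), and let $\bar X$ be their mean. Put

$$F_q=-\operatorname{grad}\phi+X_q-\bar X .$$

The convex hull of these fields contains $-\operatorname{grad}\phi$ and all the fields $-\operatorname{grad}\phi\pm(X_q-\bar X)/N$.

At each saddle $c$, choose $q$ such that $Y=(X_q-\bar X)/N$ is nonzero at $c$. Put $F^\pm=-\operatorname{grad}\phi\pm Y$. The second derivative of $\phi$ along either field at $c$ is $\langle\operatorname{Hess}\phi\,Y,Y\rangle$, which is negative because $Y(c)\in W_c$. So there are a neighborhood $U_c$ and constants $\tau,\eta>0$ such that $\ddot\phi\le-\eta$ on $[0,\tau]$ along both flows started in $U_c$.

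At every point, $d\phi(F^+)+d\phi(F^-)\le0$. From any point of $U_c$, one of the two flows therefore lowers the cost monotonically, by at least $\eta\tau^2/2$.

Follow the gradient flow, and perform this maneuver whenever the trajectory would converge to a saddle. The cost is bounded below, so only finitely many maneuvers occur. The trajectory then converges to the minimizer.

**Proof of (b).** At the saddle of Lemma 4.2,

$$-\operatorname{grad}\phi+\varepsilon F_q=(u,-w)+\varepsilon F_q(x)+O(|v|^2+\varepsilon|v|).$$

Let $\xi(z,q)$ cancel the remainder. The dynamics become

$$\dot u=u+\varepsilon b,\qquad \dot w=-w+\varepsilon P_{W^\perp}F_q(x).$$

Start at $(-\varepsilon b,0)$. Under every switching signal, $u$ is constant and $|w|\le\varepsilon\max_q|F_q(x)|$. Thus $|v|=O(\varepsilon)$ and $|\xi|=O(\varepsilon^2)$ for all time.

**Proof of (c).** Using (8), put $F_q=-\operatorname{grad}(d\phi(X_q))$ and $\phi_q=\phi\circ S_q^\varepsilon$. Then (7) reads

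$$\dot z=-\operatorname{grad}\phi_q+O(\varepsilon^2)+\xi .$$

Switch as in $\mathcal H_1$, with $\delta=c_1\varepsilon^2/2$. The functions $\Delta_q$ have Lipschitz constant $O(\varepsilon)$. By (9), the flow set of mode $q$ is at distance at least $c_2\varepsilon$ from the saddles of $\phi_q$, for some $c_2>0$.

The cost is Morse, and the maps $S_q^\varepsilon$ are uniformly bi-Lipschitz. Hence

$$|\operatorname{grad}\phi_q|\ge c_3\operatorname{dist}(\cdot,\operatorname{Crit}\phi_q),$$

with $c_3>0$ independent of $\varepsilon$. Take $c_0=c_2c_3/4$. For small $\varepsilon$, outside the ball of radius $c_2\varepsilon$ around the minimizer, $\phi_q$ decreases during flows at a rate of at least $(c_2c_3\varepsilon)^2/2$. Each jump lowers it by at least $\delta$.

Every solution therefore reaches that ball, and afterwards satisfies $\phi_q\le\min\phi+O(\varepsilon^2)$. The minimizer is nondegenerate, so the state remains within $O(\varepsilon)$ of it. ∎

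### F. Proof of Theorem 3.6

Lemma 4.1 provides the compact classes. For the bound, fix $z\in M$. A $K$-rich class contains a cost that vanishes at $z$, so the points $\Sigma_p(z,0)$ lie in $B(z,r)$. Put

$$x=\Sigma_0(z,0),\qquad v_p=\exp_x^{-1}\Sigma_p(z,0).$$

For each line $W\subset T_xM$, choose a cost equal to $Q^K_{x,W}-Q^K_{x,W}(z)$ on $B(x,2r)$. This cost vanishes at $z$. Hence its warps send $z$ to the same points $\Sigma_p(z,0)$, whatever $W$ is.

The point $z$ is critical for $\phi_0$ and is not in $\mathcal A$. By synergy, some $p\ge1$ satisfies $Q^K_{x,W}(\exp_xv_p)<0$. Equivalently, $v_p\ne0$ and the angle between $W$ and $v_p$ is less than $\vartheta$, where $\sin^2\vartheta=1/(1+K)$.

For fixed $v_p$, the lines with this property have normalized measure

$$\frac{\int_0^\vartheta\sin^{n-2}t\,dt}{\int_0^{\pi/2}\sin^{n-2}t\,dt}\le\sin^{n-1}\vartheta .$$

The inequality holds because

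$$\sin^{1-n}\vartheta\int_0^\vartheta\sin^{n-2}t\,dt=\int_0^1\frac{y^{n-2}\,dy}{\sqrt{1-y^2\sin^2\vartheta}}$$

increases with $\vartheta$. These $N-1$ sets cover all lines, so $(N-1)(1+K)^{-(n-1)/2}\ge1$. ∎

## V. Conclusions and Outlook

Synergistic families can be built from local measurements on every compact manifold, and they lead to robust zeroth-order algorithms. Ignorance of the cost raises the required number of modes from two to exactly $\kappa(M)+1$. In the cases listed in Theorem 3.2, this is one more than the immersion dimension, or $n+1$ if $M$ is parallelizable.

We have not proved that $\kappa(M)=\iota(M)$ outside those cases. There the exact count is still $\kappa(M)+1$, and $\iota(M)\le\lceil(3\kappa(M)+1)/2\rceil$. Our lower bounds concern finite collections of modes that depend continuously on the measurements. They do not cover random dithers, or controllers whose vector fields depend on additional real-valued memory. It would be interesting to know how much such memory is needed to replace the modes counted here.

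## References

[1] D. E. Ochoa and J. I. Poveda, "Model-free optimization on smooth compact manifolds: Overcoming topological obstructions using zeroth-order hybrid dynamics," arXiv:2212.03321, 2022.

[2] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems Control Lett.* 39, 2000.

[3] C. G. Mayhew and A. R. Teel, "Global stabilization of spherical orientation by synergistic hybrid feedback with application to reduced-attitude tracking for rigid bodies," *Automatica* 49, 2013.

[4] R. Montgomery and R. Sanfelice, "Hybrid control, Morse theory and Ivan Kupka," NSF Public Access Repository, record 10594194.

[5] T. Strizic, J. I. Poveda, and A. R. Teel, "Hybrid gradient descent for robust global optimization on the circle," *IEEE Conf. Decision and Control*, 2017.

[6] M. Abdelgalil, M. Krstic, and J. I. Poveda, "Stochastic Lie-bracket approximations for zeroth-order optimization on manifolds," arXiv:2609.38069, 2026.

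[7] C. Criscitiello and N. Boumal, "Efficiently escaping saddle points on manifolds," arXiv:1906.04321, 2019.

[8] J. J. Moré and D. C. Sorensen, "On the use of directions of negative curvature in a modified Newton method," *Math. Programming* 16, 1979.

[9] L. Mudrik, I. Kaminer, S. Kragelund, and A. H. Clark, "Saddle point evasion via curvature-regularized gradient dynamics," arXiv:2603.15606, 2026.

[10] S. Smale, "On the topology of algorithms, I," *J. Complexity* 3, 1987.

[11] M. Farber, S. Tabachnikov, and S. Yuzvinsky, "Topological robotics: Motion planning in projective spaces," *Int. Math. Res. Not.*, 2003. Numbering follows arXiv:math/0210018.

[12] M. W. Hirsch, "Immersions of manifolds," *Trans. Amer. Math. Soc.* 93, 1959.

[13] A. Haefliger and M. W. Hirsch, "Immersions in the stable range," *Ann. of Math.* 75, 1962.

[14] R. L. Cohen, "The immersion conjecture for differentiable manifolds," *Ann. of Math.* 122, 1985.

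[15] J. F. Adams, "On the non-existence of elements of Hopf invariant one," *Ann. of Math.* 72, 1960.

[16] J. Adem, S. Gitler, and I. M. James, "On axial maps of a certain type," *Bol. Soc. Mat. Mexicana* 17, 1972.

[17] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems*, Princeton Univ. Press, 2012.

[18] J. Milnor, *Lectures on the h-Cobordism Theorem*, Princeton Univ. Press, 1965.

[19] R. S. Palais, "Extending diffeomorphisms," *Proc. Amer. Math. Soc.* 11, 1960.

[20] J. Milnor and J. Stasheff, *Characteristic Classes*, Princeton Univ. Press, 1974.
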